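# Map Learning in a Single Corridor

Claude

*Autonomous unpublished manuscript*

## Abstract

Basye and Dean showed that a robot with unreliable movement can learn shortest paths between nearby landmarks in a number of moves exponential in the landmark spacing. We ask how far this cost can be reduced in the simplest environment: a path of $n$ edges whose only landmarks are its ends, whose exit labels are unknown, and whose entry labels are not observed. For every fixed error probability in $(0,\frac12)$ and all large $n$, learning the shortest route takes more than $\exp(\exp(\frac18\sqrt{\ln n}))$ moves in the worst case. This exceeds every quasipolynomial. The bound holds even if the robot is always told whether it has erred since the last landmark. For small $\epsilon\ge 1/n$, it also holds for routes within a factor $1+\epsilon$ of optimal, with $1/\epsilon$ in place of $n$. In the other direction, $\exp(O(\sqrt n))$ expected moves suffice.

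## 1 Introduction

A *landmark* is a location that a robot can tell apart from all others. Basye and Dean [1989] study a robot that sometimes takes the wrong exit, in a graph where every vertex is within distance $r$ of a landmark. Their Lemma 2 learns shortest paths between nearby landmarks, and their Theorem 1 joins these paths into global routes. The cost is polynomial apart from a factor exponential in $r$, which comes from that lemma.

One might blame this factor on branching, on cycles that are hard to close, or on errors that push the robot away from parts of the graph. A *corridor* has none of these features. Its shape is known, an error can lead to only one place, and a random walk crosses it in quadratic time. The robot only has to find out which of the two exit labels points forward at each location.

We show that even here the exponential factor cannot be replaced by a polynomial or a quasipolynomial, for any fixed positive error probability, when entry labels are not observed. The proof builds two labelings that no strategy can separate quickly. It starts from two that are slightly hard to separate and repeatedly squares the discrepancy between them, by arranging copies as alternating mirror images. We also show that on corridors the number of moves can be reduced to $\exp(O(\sqrt r))$.

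## 2 Spatial Modeling

A *corridor of length $n$* is the path with vertices $0,1,\dots,n$. The vertices $0$ and $n$ are landmarks and the others are indistinguishable, so $r=\lfloor n/2\rfloor$. The two exits of each interior vertex are labeled $+1$ and $-1$, abbreviated $+$ and $-$. The labeling is described by a *word* $w=w_1\cdots w_{n-1}$ of signs: at vertex $x$, the label $\xi$ leads to $x+w_x\xi$. At a landmark, either label leads along the only edge.

A *route* is a sequence of labels that, executed without error from $0$, ends at $n$. Its *stretch* is its length divided by $n$. After its first move, a route of stretch $1$ spells out $w$. Learning the shortest route is therefore the same as learning the corridor completely.

The *mirror image* of a word $W=w_1\cdots w_k$ is $W^*=(-w_k)\cdots(-w_1)$. Executing the same labels in $W$ and in $W^*$ from mirror-image positions gives mirror-image trajectories.

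### 2.1 Modeling Uncertainty

The robot starts at $0$ and issues one label per move. Independently at each move, it executes that label with probability $\alpha\in(\frac12,1)$. Otherwise it *slips* and executes the opposite label. It sees whether it is at a landmark, and at which one. It does not see the label by which it enters a vertex.

Basye and Dean also let the robot guess, better than chance, whether it traversed a path from a landmark correctly. For the lower bound we give it two aids, the first of which makes such guesses perfect.

- The *path monitor* reports after each move, without error, whether the robot has slipped since it last left a landmark. It ignores slips at landmarks, which have no effect.
- The *move monitor* reports after each move whether that move was a slip. Each report is independently correct with probability $\gamma\in[\frac12,1)$.

The robot knows $n$, $\alpha$ and $\gamma$. It may be adaptive and randomized, and its computation is unlimited. We count only moves.

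## 3 Map Learning

Between a slip and the next landmark, the robot receives no information that depends on the corridor. We therefore begin with walks whose label distributions are fixed in advance. Lemma 1 collects facts about such walks. Lemma 2 gives two words that behave similarly, Lemma 3 shows that repeated visits hardly amplify their discrepancy, and Lemma 4 squares it. Theorem 1 returns to adaptive robots.

Fix $a\in(0,\frac12]$. A *schedule* is a sequence $\xi_1,\xi_2,\dots$ of independent signs, each taking both values with probability at least $a$. The label $\xi_t$ is executed between times $t-1$ and $t$. Let $q$ be an integer that is sufficiently large in terms of $a$, and put
$$T=\lfloor e^{\sqrt q}\rfloor .$$
Until Theorem 1, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $a$. Write $\nabla f(x)=f(x+2)-f(x)$.

**Lemma 1** *Let $p$ be the probability mass function of a sum of $b$ terms of a schedule.*

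1. *We have $\max p\le C/\sqrt b$. A walk whose increments form a schedule stays in an interval of length $S\ge1$ for $L$ moves with probability at most $2\exp(-cL/S^2)$.*
2. *If $j\le q\le b$, then $\|\nabla^jp\|_1\le(C\sqrt{q/b})^j$.*
3. *If $b=q^{200}$ and $|j|\le 2q^{43}$, then $p(z)\le(1+q^{-42})\,p(z+2j)+e^{-2q}$ for all $z$.*

**Proof:** Let $Y$ be the number of plus signs. Its characteristic function has modulus at most $e^{-cb\theta^2}$ on $[-\pi,\pi]$, and Fourier inversion bounds $\max p$. Hence every $CS^2$ moves take the walk out of the interval with probability at least $\frac12$. This proves (1).

A sum of independent Bernoulli variables is unimodal, and its modes are within $1$ of its mean [Darroch, 1964]. In particular $\|\nabla p\|_1=2\max p$. For (2), divide the terms into $j$ groups of at least $\lfloor b/q\rfloor$ terms and apply one difference to each convolution factor.

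For (3), let $\lambda=q^{-86}$. Reweighting the law of $Y$ by $e^{\pm\lambda Y}$ gives another Bernoulli sum, whose mean has moved up or down by at least $c\lambda b=cq^{114}$. By the statement about modes, the ratio $P(Y=y+1)/P(Y=y)$ lies in $[e^{-\lambda},e^{\lambda}]$ whenever $|y-EY|\le cq^{114}-2$. This proves (3) for values within $\frac c2q^{114}$ of the mean. Every other value has probability $e^{-\Omega(q^{28})}$ by Hoeffding's inequality. ∎

### 3.1 Similar Words

Regard a nonempty word as the interior of a segment with two end vertices. An *excursion* starts at one end at a time $t\le T$, makes a forced move into the interior, and then follows the schedule until it reaches an end. Its *outcome* is "return at time $\tau$" or "cross at time $\tau$" if it finishes at a time $\tau\le T$, and "timeout" otherwise.

Numbers $x,y\ge0$ are *$(\delta,\eta)$-close* if
$$|x-y|\le\delta\min(x,y)+\eta .$$
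Words $A,B$ are *$(\delta,\eta)$-close* if, for every schedule, starting time and starting side, each outcome has $(\delta,\eta)$-close probabilities in $A$ and $B$. In that case $A^*,B^*$ are also $(\delta,\eta)$-close. There are at most $3T$ outcomes, so for every function $f$ from outcomes to $[0,1]$,
$$E_Af\ \text{ and }\ E_Bf\ \text{ are }(\delta,3T\eta)\text{-close}.\tag{1}$$

**Lemma 2** *Let $b=q^{200}$ and $N=10b$. Let $A$ consist of $N+1$ plus signs and $B$ of $N-1$ plus signs. Then $A$ and $B$ are $(q^{-40},e^{-q})$-close.*

**Proof:** The two segments are $[0,N+2]$ and $[0,N]$. Negating the schedule exchanges left and right, so we may start at $0$. Call a quantity *negligible* if it is at most $T^{O(1)}e^{-2q}$, and write $\mathrm{negl}$ for such a quantity. Note that $N\le T$.

Let excursions run without a time limit. By Lemma 1(1), they finish by time $2T$ except with negligible probability. It therefore suffices to compare, up to negligible additive error, the probabilities of an event $\mathcal E$ that specifies return or crossing at a given time $\tau\le2T$. The main task is to show that in $A$, even on $\mathcal E$, the walk seldom reaches $N$ and then retreats to the middle.

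Work in $A$, and put $z=5b$ and $k=q^{43}$. A *hump at level $y$* is a time interval in which the walk starts and ends at $y$ and is above $y$ in between. For $0\le j\le k$, let $H_j$ count the humps at level $z$ that begin by time $2T$ and have maximum $N-2j$ or $N-2j+1$. Let $H=\sum_jH_j$.

*The count $H$ is small.* At a visit to $z$, let $R$ and $R'$ be the events of reaching $N-2k$ and $N+2$, respectively, before revisiting $z$. Both require reaching $7b$ first. Condition on the time at which this happens. The next $b$ moves stay in $[6b,8b]$. If the labels after those moves take a position $y$ to $N-2k$ before $z$, then they take $y+2k+2$ to $N+2$ before $z$. Applying Lemma 1(3) to the $b$ moves gives $P(R)\le2P(R')+\mathrm{negl}$.

A counted hump begins at this visit exactly on $R\setminus R'$. Consider a variable that starts at $1$, doubles with each counted hump, and becomes $0$ on reaching $N+2$. Each visit multiplies its conditional expectation by
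$$1+P(R\setminus R')-P(R')\le1+\mathrm{negl}.$$
There are at most $2T$ visits, so the maximal inequality for nonnegative supermartingales gives $P(H\ge4q)\le2\cdot2^{-4q}$. Since $H\le2T$,
$$E[H;\mathcal E]\le4q\,P(\mathcal E)+\mathrm{negl}.\tag{2}$$

*Humps can be lowered.* Fix times $\sigma<\sigma'$. Let $F_j$ be the event that $\mathcal E$ occurs and $[\sigma,\sigma']$ is a hump at level $z-2j$ with maximum $N-2j$ or $N-2j+1$. This level is more than $b+1$ from both ends. So on $F_j$ the $b$ moves before $\sigma$ and the $b$ moves after $\sigma'$ belong to the excursion, and they automatically avoid the ends. Unless all the $F_j$ are empty, we thus have
$$P(F_j)=\sum_{x,y}\varphi(x)\,p(z-2j-x)\,\pi\,p'(y-z+2j)\,\psi(y).$$
Here $p,p'$ are the laws of the two sums of $b$ labels, $\varphi(x)$ is the probability that the excursion is at $x$ at time $\sigma-b$, and $\psi(y)$ is the probability of $\mathcal E$ from $y$ at time $\sigma'+b$. The factor $\pi$ is the probability that the labels between $\sigma$ and $\sigma'$ form a hump of height $N-z$ or $N-z+1$.

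None of $\varphi,\psi,\pi$ depends on $j$, so Lemma 1(3) gives $P(F_0)\le2P(F_j)+\mathrm{negl}$. The hump in $F_j$ contains a hump at level $z$ with the same maximum, and different humps at one level do not overlap. Summing over $\sigma,\sigma'$ therefore gives
$$E[H_0;\mathcal E]\le2E[H_j;\mathcal E]+\mathrm{negl}.$$
Average over $j=1,\dots,k$ and use (2):
$$P(\mathcal E,\,H_0\ge1)\le8q^{-42}P(\mathcal E)+\mathrm{negl}.\tag{3}$$

*Comparison with $B$.* If $\mathcal E$ is a return, then on $\mathcal E$ the condition $H_0=0$ says that the walk never reaches $N$. Thus $P_A(\mathcal E,H_0=0)=P_B(\mathcal E)$.

If $\mathcal E$ is a crossing, split the walk at its last visit to $z$ in $A$, and at its last visit to $z-2$ in $B$. Fix the time $\sigma$ of this visit. The possible final pieces in $A$ and $B$ are translates of one another and have equal probability. With the condition $H_0=0$ imposed in $A$, the initial pieces are exactly the walks that stay in $(0,N)$ and end at $z$ and $z-2$, respectively. Apply Lemma 1(3) to their last $b$ moves and sum over $\sigma$. This shows that $P_A(\mathcal E,H_0=0)$ and $P_B(\mathcal E)$ are $(q^{-42},\mathrm{negl})$-close. Together with (3), this proves the lemma. ∎

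Now join two words at a single vertex of sign $+$, called a *junction*, to form the word $U^*{+}V$. A *step* starts at the junction at a time $t\le T$ and lasts until the walk reaches one of the two outer ends. Its outcome is the side and time of arrival, or timeout if this is later than $T$.

A step may contain on the order of $T$ excursions, so adding their discrepancies would be useless. The next lemma shows that the relative discrepancy grows only by a factor $O(q)$.

**Lemma 3** *Let $A,B$ be $(\delta,\eta)$-close, with $\delta\le1/q$ and $\eta\ge e^{-q}$, and let $U,V\in\{A,B\}$. For every schedule and starting time, each outcome of a step has $(Cq\delta,CT^3\eta)$-close probabilities in $U^*{+}V$ and in $B^*{+}B$.*

**Proof:** Write $\tilde P,\tilde E$ for $U^*{+}V$ and $P,E$ for $B^*{+}B$. Fix a time $\sigma\in[t,T]$. We first compare the probabilities that the step visits the junction at time $\sigma$. Both vanish unless $\sigma\equiv t\pmod2$, so consider only times of that parity.

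Let $h(s)>0$ be this probability in $B^*{+}B$ for a step started at time $s\le\sigma$. We claim that $h$ is nondecreasing. By mirror symmetry, the distance from the junction is itself a nearest-neighbor process driven by the labels. Run two copies on the same labels, started at times $s<s'$. They have equal parity, so they cannot pass each other without meeting, and after meeting they agree. The later copy is therefore never farther from the junction than the earlier one. This proves the claim.

For an excursion leaving the junction at time $s<\sigma$, let $G$ be the event that it returns by time $\sigma$, and let $s'$ be its return time. Since $h(s)=E[h(s');G]$, we have
$$E[h(s')-h(s);G]=h(s)P(G^c).$$
For $\theta>0$ put $D_\theta=(h(s')^\theta-h(s)^\theta)\mathbf 1_G$. By monotonicity, $D_\theta\in[0,1]$. Concavity and convexity of the power function give
$$ED_\theta\le\theta h(s)^\theta P(G^c)\quad(\theta\le1),\qquad ED_\theta\ge\theta h(s)^\theta P(G^c)\quad(\theta\ge1).$$

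In $U^*{+}V$, follow the value of $h^\theta$ along successive visits to the junction. Stop at time $\sigma$, and set the value to $0$ if an excursion fails to return by then. The expected change in one excursion is
$$\tilde ED_\theta-h(s)^\theta\tilde P(G^c).$$
The law of this excursion is a mixture of the laws for $A$ and $B$, so (1) applies to both terms. Put $\lambda=(1+\delta)^2$. For $\theta=1/\lambda$ the expected change is at most
$$\Big((1+\delta)\theta-\frac1{1+\delta}\Big)h(s)^\theta P(G^c)+6T\eta=6T\eta .$$
For $\theta=\lambda$ it is at least
$$\Big(\frac{\theta}{1+\delta}-(1+\delta)\Big)h(s)^\theta P(G^c)-6T\eta=-6T\eta .$$
After at most $T$ excursions, the value is the indicator of a visit at time $\sigma$. The probability $v$ of that visit in $U^*{+}V$ therefore satisfies
$$h(t)^\lambda-6T^2\eta\le v\le h(t)^{1/\lambda}+6T^2\eta .$$
If $h(t)\ge e^{-2q}$, both powers are within a factor $e^{6q\delta}$ of $h(t)$. Otherwise $h(t)\le h(t)^{1/\lambda}\le e^{-q}\le\eta$. In either case, $v$ and $h(t)$ are $(Cq\delta,CT^2\eta)$-close.

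Finally, the probability of an outcome of the step is a sum over the time $\sigma$ of the last visit to the junction and the side then chosen. Each term is the product of the probability of a visit at $\sigma$, the probability that $\xi_{\sigma+1}$ selects that side, and the probability of one excursion outcome. The first factors were just compared, the second are equal, and the third are close by hypothesis. There are $O(T)$ terms. ∎

### 3.2 Reducing the Discrepancy

Let $m=q^3$, $\ell=q^8$ and $S=4\ell+2m$. As $u$ ranges over $\{0,1\}^m$, the vector of moments $(\sum_ju_jj^i)_{0\le i<q}$ takes at most $(m^q+1)^q<2^m$ values. Fix distinct $u,u'$ with equal moments. Then
$$\sum_{j=1}^m(u_j-u'_j)y^j=(y-1)^qQ(y),\qquad\|Q\|_1\le m^{q+1},\tag{4}$$
where $\|Q\|_1$ is the sum of the absolute values of the coefficients. The bound holds because each division by $y-1$ forms partial sums, which multiplies this norm by at most $m$.

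Given words $A,B$ and a vector $v\in\{0,1\}^m$, define $W(v)$ as follows. Start with the word
$$B+B^*+B+B^*+\cdots+B+B^*,$$
which has $S$ blocks separated by junctions. For each $j$ with $v_j=1$, replace block number $2\ell+2j$ by $A^*$.

**Lemma 4** *If $A,B$ are $(\delta,\eta)$-close, with $\delta\le q^{-40}$ and $\eta\ge e^{-q}$, then $W(u),W(u')$ are $(q^{39}\delta^2,T^5\eta)$-close.*

**Proof:** Number the junctions $1,\dots,S-1$ and the two ends $0$ and $S$. The first and last blocks do not depend on $v$. We may therefore condition on the excursion crossing the block it enters, and arriving at junction $i_0\in\{1,S-1\}$ at a given time $t_0\le T$.

From then on the excursion is a sequence of steps, visiting $i_1,i_2,\dots$ until it reaches an end or times out. Let $\kappa$ be the number of steps, including one that times out. Let $\delta_1=Cq\delta$ and $\eta_1=CT^3\eta$ be as in Lemma 3, and let $L=q^{18}$. Then $L\delta_1\le\frac12$.

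*The unmodified word.* Write $P_0,E_0$ for $v=0$. Extend this word periodically in both directions and run the walk until time $T$. Fold the line onto one copy of $B$ by reflecting at every junction. The folded trajectory determines the labels executed inside blocks, and it places no constraint on the labels executed at junctions.

Condition on the folded trajectory. This fixes the number $\nu$ of completed steps, their completion times, and the time of the last departure from a junction in each. The direction $d_k=i_k-i_{k-1}$ is the label executed at that departure. Hence, *conditionally, $d_1,\dots,d_\nu$ are independent signs, each taking both values with probability at least $a$.* In particular, Lemma 1(1) gives $P_0(\kappa>L)\le e^{-q}$.

*Expansion in the modified blocks.* Each junction touches exactly one even-numbered block. Let $K^0$ and $K^1$ be the laws of a step when this block is $B^*$ and $A^*$, respectively. They depend only on the starting time and the parity of the junction. By Lemma 3, applied to $A,B$ or to $A^*,B^*$, there is a function $\rho$ of the starting time, parity and outcome such that
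$$|\rho|\le\delta_1,\qquad|K^1-(1+\rho)K^0|\le\eta_1$$
at every outcome. Let $\rho_k$ be its value on step $k$. Put $\chi_k=v_j$ if junction $i_{k-1}$ touches block $2\ell+2j$ for some $1\le j\le m$, and $\chi_k=0$ otherwise.

Replace $K^1$ by $(1+\rho)K^0$, one step at a time. Since $(1+\delta_1)^L\le2$, each replacement changes a probability by at most $6T\eta_1$. Thus, for any event $F$ determined by the first $\min(\kappa,L)$ steps,
$$P_v(F)=E_0\Big[\mathbf 1_F\prod_{k\le\min(\kappa,L)}(1+\chi_k\rho_k)\Big]+O(LT\eta_1).\tag{5}$$
In particular $P_v(\kappa>L)=O(LT\eta_1)$.

Fix an outcome $o$ of the excursion, and let $F$ be the event that $o$ occurs and $\kappa\le L$. The product in (5) is at least $\frac12$, and it differs from $1+\sum_k\chi_k\rho_k$ by at most $(L\delta_1)^2$. Put $\Lambda(v)=E_0[\mathbf 1_F\sum_{k\le\kappa}\chi_k\rho_k]$. We obtain
$$|P_v(o)-P_0(F)-\Lambda(v)|\le(L\delta_1)^2P_0(F)+O(LT\eta_1),\tag{6}$$
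$$P_0(F)\le2P_v(o)+O(LT\eta_1).\tag{7}$$

*The linear terms cancel.* Condition on the folded trajectory and fix $k\le\min(L,\nu+1)$. If $k\le\nu$, condition also on $d_k$. Now $\rho_k$ and the parity of $i_{k-1}$ are fixed. So $i_{k-1}$ touches block $2\ell+2j$ exactly when $i_{k-1}=x_j$, where $x_j=x_0+2j$ for a fixed $x_0\in\{2\ell-1,2\ell\}$. The conditional contribution of step $k$ to $\Lambda(v)$ is
$$\rho_k\sum_{j=1}^mv_j\,\varphi(x_j)\psi(x_j).$$
Here $\varphi(x)$ is the probability that $k\le\kappa$ and $i_{k-1}=x$, and $\psi(x)$ is the probability of $F$ when step $k$ starts at $x$.

Each $x_j$ is at least $2\ell$ from both ends. If $k\le\ell$, then $\varphi$ vanishes at all these points. Otherwise the $\ell$ steps preceding an arrival at $x_j$ cannot touch an end. On the points $x_j$, therefore, $\varphi$ agrees with the convolution of a $[0,1]$-valued function and the law of $d_{k-\ell}+\dots+d_{k-1}$.

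Similarly, if $\nu<k+\ell$, the excursion times out with $\kappa=\nu+1$ from every $x_j$, so $\psi$ is constant on these points. Otherwise $\psi$ agrees on them with the convolution of a $[0,1]$-valued function and the law of $-(d_{k+1}+\dots+d_{k+\ell})$.

Extend $\varphi$ and $\psi$ from the points $x_j$ to all integers by these formulas. By Lemma 1(2), the $i$th differences of both are bounded by $(C\sqrt{q/\ell})^i$ for $i\le q$. The Leibniz rule then gives $|\nabla^q(\varphi\psi)|\le(2C\sqrt{q/\ell})^q$. Substituting the shift $x\mapsto x+2$ for $y$ in (4), we find
$$\Big|\sum_j(u_j-u'_j)\varphi(x_j)\psi(x_j)\Big|\le m^{q+1}\big(2C\sqrt{q/\ell}\big)^q=m\,(2C/\sqrt q)^q\le e^{-q}.$$
Summing over $k$ and averaging gives $|\Lambda(u)-\Lambda(u')|\le e^{-q}$.

By (6) and (7), $P_u(o)$ and $P_{u'}(o)$ are now $(4L^2\delta_1^2,\,O(LT\eta_1))$-close. These two parameters are $O(q^{38}\delta^2)$ and $O(q^{18}T^4\eta)$, which proves the lemma for large $q$. ∎

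**Lemma 5** *There are two distinct $(T^{-3},T^{-4})$-close words of the same length $g-1$, where $g\le\exp(7\ln^2q)$.*

**Proof:** Start with the pair from Lemma 2 and apply Lemma 4 repeatedly. After $j$ rounds the parameters are $\delta_j=q^{-39-2^j}$ and $\eta_j=T^{5j}e^{-q}$. For $J=\lceil\log_2\sqrt q\rceil$ we have $\delta_J\le T^{-3}$ and $\eta_J\le T^{-4}$. Since $S\le q^9$,
$$\ln g\le\ln(N+2)+9J\ln q\le7\ln^2q .$$

From the first round on, the two words have equal length, because $\sum u_j=\sum u'_j$. After the first round they differ, because the lengths of the runs of minus signs in $W(v)$ determine $v$. In later rounds they differ because they have distinct blocks of equal length in the same position. ∎

### 3.3 The Cost of Learning

**Theorem 1** *Fix $\alpha\in(\frac12,1)$ and $\gamma\in[\frac12,1)$. Let $\epsilon>0$ be sufficiently small in terms of $\alpha$ and $\gamma$, and let $n\ge1/\epsilon$. Suppose that a robot with both monitors makes at most*
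$$\exp\Big(\exp\Big(\tfrac18\sqrt{\ln(1/\epsilon)}\Big)\Big)$$
*moves. Then on some corridor of length $n$ it outputs a route of stretch at most $1+\epsilon$ with probability less than $1/100$.*

**Proof:** Put $a=(1-\alpha)(1-\gamma)$ and $q=\lfloor\exp\sqrt{\ln(1/\epsilon)/14}\rfloor$. Since $2\sqrt{14}<8$, the robot makes at most $T$ moves when $\epsilon$ is small. Let $A,B$ be the words of Lemma 5. They satisfy $g\le\epsilon^{-1/2}$.

Let $M=\lfloor n/(3g)\rfloor$, so that $M\ge n\sqrt\epsilon/4$. Consider the $2^M$ corridors of length $n$ whose words consist of $\lceil n/4\rceil$ plus signs, then $U_1+\cdots+U_M$ with each $U_i\in\{A,B\}$, then plus signs to the end. Both outer runs have length at least $n/4$. We couple the robot's run in any one of these corridors with its run in the reference corridor, where every $U_i$ is $B$.

Condition on the robot's random bits and on all $T$ reports of the move monitor. Their law does not depend on the corridor. The slips remain independent, and each has conditional probability in $[a,1-a]$.

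A *leg* lasts from a departure from a landmark until the next arrival at one. In each leg, use the same slips in both runs until the path monitor first reports a slip. Except with probability at most $(1-a)^{n/5-2}$, either this happens or the leg ends before the robot reaches any $U_i$.

After that report, the robot receives no new information until the leg ends. Its commands are thus a predetermined sequence, and the executed labels form a schedule. Use the same labels in both runs at vertices outside the blocks $U_i$. When the runs enter a block, couple the outcomes of the two excursions optimally. By (1), the outcomes differ with probability at most $4T^{-3}$. If they agree, the runs either both time out or emerge at the same place and time. The individual slips inside a block may differ, but they do not affect what the robot observes.

There are at most $T$ legs and at most $T$ excursions. The robot's outputs in the two runs therefore differ with probability at most
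$$\zeta=4T^{-2}+T(1-a)^{n/5-2}.$$

It remains to count the corridors for which one output can succeed. A route of length at most $(1+\epsilon)n$ makes at most $\epsilon n/2$ backward moves. Its labels and the times of its backward moves determine the corridor, since it leaves every interior vertex at least once. A fixed output thus succeeds for at most
$$\sum_{i\le\epsilon n/2}\binom{2n}{i}\le(4e/\epsilon)^{\epsilon n/2}\le2^{M/2}$$
corridors. The robot's success probability, averaged over our family, is at most $\zeta+2^{-M/2}$. This tends to $0$ with $\epsilon$, uniformly in $n\ge1/\epsilon$. ∎

The two landmarks of a corridor are within distance $3r$ of each other. Learning local connectivity in the sense of Basye and Dean therefore means finding a route of stretch $1$. Taking $\epsilon=1/n$ gives the following.

**Corollary 1** *For fixed $\alpha\in(\frac12,1)$ and large $n$, learning the shortest route in every corridor of length $n$ with probability at least $1/100$ requires more than $\exp(\exp(\frac18\sqrt{\ln n}))$ moves. Thus, without entry labels, the exponential dependence on $r$ in Lemma 2 of [Basye and Dean, 1989] cannot be made quasipolynomial, even for a known graph of maximum degree two and perfect guesses.*

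Some improvement is nevertheless possible on corridors.

**Theorem 2** *A robot with neither monitor can learn any corridor of length $n$ completely, with probability at least $2/3$, in $(2\alpha-1)^{-2}e^{O(\sqrt n)}$ expected moves. The implied constant is absolute.*

**Proof:** Let $\beta=2\alpha-1$. The robot issues independent uniform commands, so it performs a simple random walk. A trial begins when it moves from $0$ to $1$. Let $X_t$ be its position $t$ moves later, $c_t$ the command issued there, and $\tau$ the time at which it reaches a landmark. From position $x$, a trial ends at $n$ with probability $x/n$. Hence
$$\mu_t(w):=E[c_t;\ t<\tau,\ X_\tau=n]=\frac\beta n\sum_{x=1}^{n-1}w_x\,P(X_t=x,\ t<\tau).$$
For $y\in(0,1)$ and $z=2y/(1+y^2)<1$, solving the random walk recurrence gives
$$\sum_{t\ge0}z^tP(X_t=x,\ t<\tau)=\frac2z\cdot\frac{y^x-y^{2n-x}}{1-y^{2n}} .$$

If $w\ne w'$, then $\frac12\sum_x(w_x-w'_x)(y^x-y^{2n-x})$ is a nonzero polynomial with coefficients in $\{-1,0,1\}$, and it vanishes at $0$ and $1$. Every nonzero polynomial with such coefficients and degree at most $D$ has maximum modulus at least $e^{-O(\sqrt D)}$ on $[0,1]$ [Borwein *et al.*, 1999]. It follows that
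$$\sum_t|\mu_t(w)-\mu_t(w')|\ge\beta e^{-O(\sqrt n)}.$$

Also $|\mu_t|\le\beta P(\tau>t)\le\beta\,2^{-\lfloor t/n^2\rfloor}$. So the two sequences differ by at least $\beta e^{-O(\sqrt n)}$ in one of their first $O(n^3)$ terms. By Hoeffding's inequality, $\beta^{-2}e^{O(\sqrt n)}$ trials estimate all these terms to within a third of that gap, with probability at least $2/3$. The word that best fits the estimates in maximum norm is then $w$. Each trial, including the walk back to $0$, takes $O(n^2)$ expected moves. ∎

## 4 Discussion

For fixed $\alpha$, the worst-case number of moves needed to learn a corridor lies between $\exp(\exp(\Omega(\sqrt{\log r})))$ and $\exp(O(\sqrt r))$. We have not closed this gap. The lower bound is asymptotic, and no effort was made to reduce the powers of $q$. The upper bound counts moves only, since its last stage searches over all words.

Theorem 1 is superpolynomial in $n$ only when $\epsilon$ shrinks with $n$. For example, it exceeds every quasipolynomial at stretch $1+n^{-\theta}$ for any fixed $\theta\in(0,1]$. It leaves open whether routes of constant stretch can be learned in corridors with polynomially many moves.

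The proof also uses the absence of entry labels. Basye and Dean record observed entry labels in their candidate paths, but their main theorem assumes nothing about the accuracy of those observations. They treat exact entry labels separately, under the name *reverse movement certainty*. Our lower bound does not cover that model, in which a robot returning to a junction would see which side it had visited.

## 5 Related Work

The closest work is that of Basye and Dean [1989] and Basye, Dean and Vitter [1989], whose upper bounds are exponential in $r$. We know of no earlier superpolynomial lower bound for paths or trees in their model. Polynomial algorithms are known in related models where movement is exact. Dean *et al.* [1995] learn automata with noisy outputs given a distinguishing sequence, and Ron and Rubinfeld [1997] learn automata of small cover time.

Inference from the times at which a walk visits known vertices has been studied in probability. De la Peña *et al.* [2008] recover the transition probabilities of a chain on the integers from exact hitting distributions. Benjamini *et al.* [2006] ask what return times reveal about a graph. In both settings the observer does not steer the walk. Theorem 1 bounds the cost of such an inverse problem for every way of steering it.

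Learning a corridor resembles trace reconstruction, where a word must be recovered from copies with random deletions. For a fixed deletion probability, that problem requires $n^{\Omega(\log\log n)}$ traces [OpenAI, 2026], and quasipolynomially many suffice [Burudgunte *et al.*, 2026]. Corollary 1 shows that corridors have no corresponding quasipolynomial bound. Our proof of Theorem 2 follows the method of De *et al.* [2017] and Nazarov and Peres [2017], who reduce differences of means to extremal questions about polynomials.

Several ingredients of the lower bound have precedents. Dudík and Schulman [2003] use repeated substitution into templates to build distinct words with the same counts of subsequences of length $\exp(\Omega(\sqrt{\log n}))$. Our recursion has the same outline and growth rate. The choice of $u,u'$ is the classical pigeonhole solution of the Prouhet–Tarry–Escott problem. Building labeled chains from reflected copies is related to the reflecting sequences of Tompa [1992]. Our notion of closeness is modeled on approximate differential privacy [Dwork *et al.*, 2006]. What is added here is the use of mirror symmetry to obtain independent step directions under every schedule, together with the monotonicity argument of Lemma 3, which preserves closeness through repeated visits.
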